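# Hessians of perturbed distance functions: a sharp Calderón–Zygmund inequality in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $d_S^J$ be the perturbed distance function of a closed set $S$ in Euclidean $\mathbb R^n$ and a lower semicontinuous function $J$ bounded from below. We ask when its gradient has locally bounded variation across the contact set $S_0$, where $d_S^J=J$. If the perturbed optimization problem is well-posed at all points of $S_0$, this holds if and only if $\Delta d_S^J$ is a Radon measure and $J$ agrees on $S_0$ with a locally Lipschitz function whose gradient has locally bounded variation. For $J\equiv0$ and $S$ with bounded complement, the total mass of the Hessian, in the Hilbert–Schmidt norm, is at most $1+\ln(1+\sqrt2)/\sqrt2$ times that of the Laplacian. This constant is optimal for every $n\ge3$. Bounded variation is also proved when $S$ has a delta-convex error bound and $J$ is a delta-convex function on $\mathbb R^n$, bounded from below, with Lipschitz constant less than one.

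**Keywords** Perturbed distance function · Proximal subdifferential · Well-posedness · Bounded Hessian · Calderón–Zygmund inequality · Delta-convex function

**Mathematics Subject Classification (2020)** 49J52 · 26B30 · 35F21 · 49Q15

## 1 Introduction

Fix a nonempty closed subset $S$ of the Euclidean space $\mathbb R^n$ and a lower semicontinuous function $J:S\to\mathbb R$ that is bounded from below. Their perturbed distance function is

$$d_S^J(x)=\inf_{y\in S}\{|x-y|+J(y)\},\qquad x\in\mathbb R^n. \tag{1.1}$$

The minimization problem in (1.1), written $\min_J(x,S)$, goes back to Baranger [4]. The *contact set* is $S_0=\{x\in S\mid d_S^J(x)=J(x)\}$. The choice $J\equiv0$ gives the distance function $d_S$, with $S_0=S$.

Wang, Li and Xu [21] described the first-order behaviour of $d_S^J$ on $S_0$, in any Banach space. Suppose that $x\in S_0$, that $\min_J(x,S)$ is well-posed, and that the center Lipschitz constant of $J$ at $x$ is less than one. Then

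$$\partial^P d_S^J(x)=\partial^P(J+\delta_S)(x)\cap\mathbb B^*, \tag{1.2}$$

where $\partial^P$ is the proximal subdifferential, $\delta_S$ the indicator function and $\mathbb B^*$ the dual unit ball. The same holds for Fréchet subdifferentials. See [5] for $J\equiv0$ and [13] for more general infimal convolutions.

Formula (1.2) does not say how much the subdifferential varies from point to point. Away from $S_0$ the function $d_S^J$ is locally semiconcave [7], so its gradient has locally bounded variation. This bound degenerates near $S_0$, and the variation can be infinite, as for $d_S$ with $S=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$.

Several second-order results are known for $J\equiv0$. Aviles and Giga [3] studied the total mass of the Hessian as a defect energy. Curvatures of arbitrary closed sets are treated in [11, 12], and Cavalletti and Mondino [8] represented the Laplacian of a distance function along its rays. Fu, Pokorný and Rataj [9, Question 2] asked whether the distance function of a WDC set is a delta-convex aura. Pokorný and Zajíček [17, 18] proved this in the plane and left higher dimensions open.

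Here we show that the Laplacian controls the whole Hessian. Put

$$C_*=1+\frac{\ln(1+\sqrt2)}{\sqrt2}=\frac12\int_{-1}^1\sqrt{2+2t^2}\,dt=1.6232\ldots$$

For every closed set $S$, the Hessian $D^2d_S$ is a Radon measure as soon as $\Delta d_S$ is one. If moreover $\mathbb R^n\setminus S$ is bounded, then

$$|D^2d_S|(\mathbb R^n)\le C_*\,|\Delta d_S|(\mathbb R^n), \tag{1.3}$$

and $C_*$ is the best constant in every dimension $n\ge3$ (Theorem 3.2). For general smooth functions with compact support and $n\ge2$, no inequality of this kind holds, by Ornstein's theorem [15]. For $n\ge3$ we know of no earlier version of (1.3), with any constant.

Theorem 3.1 gives a dimension-free estimate and a criterion for bounded variation for $d_S^J$, under the well-posedness hypothesis of [21] at all contact points. Theorem 3.3 proves bounded variation for sets with a delta-convex error bound and delta-convex $J$ with Lipschitz constant less than one. In particular, the Hessian of the distance function of a compact WDC set is a measure in every dimension. A final example shows that the center Lipschitz condition at a point, which suffices for (1.2), does not give bounded variation near that point.

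## 2 Preliminaries

Balls are open, matrices carry the Hilbert–Schmidt norm, and $\mathcal H^k$ is Hausdorff measure. Radon measures are locally finite and may be signed or matrix-valued. A function is *delta-convex* (DC) if it is a difference of two convex functions. A problem is *well-posed* if it has exactly one solution and all minimizing sequences converge to it. We write $p\in\partial^Pf(x)$ if $f(y)\ge f(x)+\langle p,y-x\rangle-C|y-x|^2$ for some $C$ and all $y$ near $x$.

**Definition 2.1** A locally Lipschitz function $f$ on an open set $U$ belongs to $BH(U)$ if its distributional Hessian $D^2f$ is a Radon measure on $U$, that is, if $\nabla f$ has locally bounded variation. We put $BH=BH(\mathbb R^n)$.

The Lebesgue decomposition is written $D^2f=\nabla^2f\,dx+D_s^2f$. The traces of $D^2f$ and $D_s^2f$ are $\Delta f$ and $\Delta_sf$. Besides the area, coarea and slicing formulas [2], we use the following facts.

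**(P1)** If $f$ is locally semiconcave on $U$, then $f\in BH(U)$ and $D_s^2f\le0$. Almost every $x\in U$ is *regular*: $f$ has a second-order Taylor expansion at $x$ with matrix $\nabla^2f(x)$, and
$$\nabla f(y)=\nabla f(x)+\nabla^2f(x)(y-x)+o(|y-x|)$$
at the points $y$ where $f$ is differentiable [7, 19].

**(P2)** Let $f\in BH(U)$. Then $\nabla f$ and $\nabla^2f$ vanish almost everywhere on $\{f=0\}$. If $f$ is 1-Lipschitz, then $|D^2f|(E)\le2\mathcal H^{n-1}(E)$ for Borel sets $E\subset U$ [2, Chap. 3]. By Alberti's theorem [1], the symmetric density of $D_s^2f$ with respect to $|D_s^2f|$ has rank one. Hence $|D_s^2f|=|\Delta_sf|$.

The next lemma is a variant of Savaré's truncation theorem [20].

**Lemma 2.1** *Let $f$ be locally Lipschitz on $\mathbb R^n$ and vanish on a closed set $A$. If $f\in BH(\mathbb R^n\setminus A)$ and $|D^2f|(B\setminus A)<\infty$ for every ball $B$, then $f\in BH$.*

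*Proof* After multiplying by a smooth cutoff, we may assume that $f$ has compact support. Let first $n=1$, and let $I$ be a component of $\{f\ne0\}$. Since $f'$ takes both signs on $I$, its limits at the two endpoints are at most $|D^2f|(I)$ in absolute value. Thus $|D^2(f1_I)|(\mathbb R)\le3|D^2f|(I)$. Summing over $I$ gives
$$|D^2f|(\mathbb R)\le3|D^2f|(\mathbb R\setminus A).$$
For general $n$, apply this on almost every line parallel to a given vector $\xi$. By slicing, $\partial_\xi^2f$ is a finite measure. Polarization gives the mixed derivatives. □

In particular, $f^+\in BH$ whenever $f\in BH$. So $BH$ is closed under finite maxima and minima.

## 3 Hessians of perturbed distance functions

We write $u=d_S^J$ and $\Omega=\mathbb R^n\setminus S_0$. The function $u$ is 1-Lipschitz and bounded from below, $S_0$ is closed, and the infimum in (1.1) is attained. If $y$ solves $\min_J(x,S)$, then
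$$u(x)=|x-y|+J(y)\ge|x-y|+u(y)\ge u(x).$$
Hence $y\in S_0$, and $u$ increases at unit rate along $[y,x]$. The infimum can therefore be taken over $S_0$, so $u$ is locally semiconcave on $\Omega$.

### 3.1 The well-posed case

The constant $C_*$ comes from an extremal property of $1-t^2$ among polynomials with real zeros.

**Lemma 3.1** *Let $\kappa_1,\dots,\kappa_m\in\mathbb R$, and suppose that all $1+t\kappa_i$ are positive on a bounded interval $(\alpha,\beta)$. Put*
$$g(t)=\prod_i(1+t\kappa_i),\qquad\lambda_i(t)=\frac{\kappa_i}{1+t\kappa_i},\qquad\rho=\Big(\sum_i\lambda_i^2\Big)^{1/2}.$$
*Then, with $M=\max_{[\alpha,\beta]}g$,*
$$\int_\alpha^\beta\rho g\,dt+g(\alpha)+g(\beta)\le2C_*M=C_*\Big(\int_\alpha^\beta|g'|\,dt+g(\alpha)+g(\beta)\Big). \tag{3.1}$$

*Proof* The equality holds because $g$ is log-concave. By shrinking the interval and passing to the limit, we may assume that the factors are positive on $[\alpha,\beta]$. If at most one $\kappa_i$ is nonzero, then $\rho g=|g'|$ and (3.1) is clear. So assume that at least two are nonzero.

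*Step 1: a one-sided bound.* Let $g(t_*)=M$. We use the variable $s=\int_{t_*}^t\rho$, which ranges over an interval $[s_-,s_+]$, and denote $d/ds$ by a dot. Put
$$x_i=\lambda_i/\rho,\qquad w=-\sum x_i,\qquad\theta=-\sum x_i^3.$$
Then $\sum x_i^2=1$ and $|\theta|<1$. (The bound on $\theta$ is the self-concordance of $-\ln g$ in the sense of [14].) From $\lambda_i'=-\lambda_i^2$ we get $\dot\rho=\theta\rho$ and $\dot x_i=-x_i^2-\theta x_i$. Therefore
$$(\ln g)^{\displaystyle\cdot}=-w,\qquad\dot w=1-\theta w,\qquad\dot\theta=3\Big(\sum x_i^4-\theta^2\Big). \tag{3.2}$$
Regarding $g$ as a function of $s$, set
$$A_+=\frac1M\Big(\int_0^{s_+}g\,ds+g(s_+)\Big),\qquad A_-=\frac1M\Big(\int_{s_-}^0g\,ds+g(s_-)\Big).$$
We must show that $A_++A_-\le2C_*$.

If $t_*$ is an interior point, then $w(0)=0$, and (3.2) gives
$$\ln\frac M{g(s)}=\int_0^s\!\!\int_0^r\exp\Big(-\int_{r'}^r\theta\Big)\,dr'\,dr. \tag{3.3}$$
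If $t_*$ is an endpoint, the sign of $w(0)$ gives (3.3) with "$\ge$". The right side of (3.3) is decreasing in $\theta$ for $s>0$ and increasing in $\theta$ for $s<0$.

Using $\theta\le1$, we obtain $g(s)\le M\exp(1-s-e^{-s})$ for $s\ge0$. With $\xi=e^{-s_+}$ this yields
$$A_+\le(1+\xi)e^{1-\xi}-1\le e-1. \tag{3.4}$$
Likewise $A_-\le e-1$. If $t_*$ is an endpoint, one of $A_\pm$ equals 1, and $A_++A_-\le e<2C_*$. From now on $t_*$ is interior. Replacing $t$ by $-t$ if necessary, we assume $\theta(0)\ge0$.

*Step 2: reduction to a one-parameter family.* Let $\mu=(\sum_{i<j}x_i^2x_j^2)^{1/2}$. Newton's identities for the numbers $x_i^2$ give $\sum x_i^4=1-2\mu^2$ and $\sum x_i^6\ge1-3\mu^2$. Hence
$$\theta^2=\sum x_i^6+2\sum_{i<j}x_i^3x_j^3\ge1-3\mu^2-2\mu^3.$$
So $\mu\ge\mu_0(\theta)$, where $\mu_0(\theta)$ is the positive root of $3\mu_0^2+2\mu_0^3=1-\theta^2$. By (3.2),
$$\dot\theta\le\Psi(\theta):=3\big(1-2\mu_0^2-\theta^2\big)=3\mu_0^2(1+2\mu_0). \tag{3.5}$$
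The function $\Psi$ is smooth and positive on $(-1,1)$. Equality holds in (3.5) when $m=2$ and $\kappa_1\kappa_2<0$.

For $c\ge0$ and $|t|\le1$ let
$$g_c(t)=(1-t^2)e^{ct},\qquad h_c(t)=\sqrt{2+2t^2}\,e^{ct}.$$
The maximum $M_c$ of $g_c$ is attained at $t_c=c/(1+\sqrt{1+c^2})$. The functions $\rho$ and $\theta$ belonging to $1-t^2$ are
$$\tilde\rho=\frac{\sqrt{2+2t^2}}{1-t^2},\qquad\tilde\theta=\frac{6t+2t^3}{(2+2t^2)^{3/2}}.$$
Parametrize $(-1,1)$ by $s=\int_{t_c}^t\tilde\rho$, which ranges over $\mathbb R$. Then $\tilde\theta$ solves (3.5) with equality and increases from $-1$ to $1$. The factor $e^{ct}$ adds $-c/\tilde\rho$ to $w$, and this term solves $\dot w=-\tilde\theta w$. So (3.3) holds for $g_c$, $M_c$ and $\tilde\theta$.

Choose $c\ge0$ so that $\tilde\theta$ and $\theta$ agree at $s=0$. By (3.5), $\theta\le\tilde\theta$ for $s\ge0$ and $\theta\ge\tilde\theta$ for $s\le0$. Thus (3.3) gives $g/M\le g_c/M_c$ at equal values of $s$. Since $\tilde\rho g_c=h_c$, there are $-1<\alpha'<t_c<\beta'<1$ with
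$$M_cA_+\le\int_{t_c}^{\beta'}h_c\,dt+g_c(\beta'),\qquad M_cA_-\le\int_{\alpha'}^{t_c}h_c\,dt+g_c(\alpha'). \tag{3.6}$$
Decreasing $c$ decreases $\tilde\theta$ as a function of $s$. So the second inequality also holds for every smaller $c$, with a suitable $\alpha'$.

*Step 3: estimates for the family.* Suppose that $c\le\frac34$. Since $\sqrt{2+2t^2}\ge\max\{2t,1-t\}$, we have
$$-g_c'\le h_c,\qquad g_c'-h_c\le(1+t)\big(c(1-t)-1\big)e^{ct}.$$
The last expression is positive only if $c>\frac12$ and $t<1-1/c<0$. In that case the integral of its positive part is at most $(2c-1)^3/(6c^2)\le0.07c^2$. Consequently
$$g_c(\beta')\le\int_{\beta'}^1h_c\,dt,\qquad g_c(\alpha')\le\int_{-1}^{\alpha'}h_c\,dt+0.07c^2. \tag{3.7}$$
Also $\frac d{dc}\ln M_c=t_c\ge c/(2+c^2/2)$, so $M_c\ge1+c^2/4$. From $\cosh(ct)-1\le t^2(\cosh c-1)$ and $\sqrt{2+2t^2}\le2$ we get
$$\int_{-1}^1h_c\,dt\le2C_*+\tfrac43(\cosh c-1)\le2C_*+0.71c^2.$$
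As $C_*/2>0.78$, (3.6) and (3.7) give
$$A_++A_-\le\frac{2C_*+0.78c^2}{1+c^2/4}\le2C_*.$$

If $c>\frac34$, we estimate $A_-$ with the parameter $\frac34$, for which $t_{3/4}=\frac13$. The function $h_{3/4}$ is log-convex, hence convex, on $[-1,1]$. Its values at $-1,-\frac23,-\frac13,0,\frac13$ are less than $0.95,\ 1.04,\ 1.17,\ 1.42,\ 1.92$. The trapezoidal rule therefore gives $\int_{-1}^{1/3}h_{3/4}\,dt<1.69$. By (3.6) and (3.7),
$$A_-\le\frac{1.69+0.04}{1.14}<1.52.$$
Together with (3.4), this gives $A_++A_-<3.24<2C_*$. □

A *ray* is a maximal set of the form $\{x+tp\mid t\in I\}\subset\Omega$, with $|p|=1$ and $I$ a nonempty open interval, on which $u(x+tp)-t$ is constant. Decompositions into rays are well known from optimal transport and from Steiner formulas [6, 8, 11]. We prove the version that we need.

**Lemma 3.2** *The rays are pairwise disjoint and cover almost all of $\Omega$. Each starts at a point of $S_0$. There are a Borel set $Z$, whose points lie on distinct rays, and a $\sigma$-finite measure $q$ on $Z$ with the following properties. Write the ray through $z\in Z$ as $\{z+tp_z\mid t\in I_z\}$, where $I_z=(\alpha_z,\beta_z)$.*

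(1) *There are numbers $\kappa_1(z),\dots,\kappa_{n-1}(z)$ with $1+t\kappa_i(z)>0$ on $I_z$. If $g_z$ and $\rho_z$ are defined from them as in Lemma 3.1, then for Borel functions $f\ge0$*
$$\int_\Omega f\,dx=\int_Z\int_{I_z}f(z+tp_z)\,g_z(t)\,dt\,dq(z). \tag{3.8}$$

(2) *For almost every $(z,t)$, at the point $z+tp_z$ we have*
$$\nabla u=p_z,\qquad|\nabla^2u|=\rho_z(t),\qquad\operatorname{tr}\nabla^2u=g_z'(t)/g_z(t).$$

*Proof* Let $x$ lie on a ray with direction $p$. Suppose that $x+rp$ and $x-r'p$ lie on it too, with $r,r'>0$. Since $u$ is 1-Lipschitz, comparison with these two points gives
$$-\frac{|h|^2}{2r}\le u(x+h)-u(x)-\langle p,h\rangle\le\frac{|h|^2}{2r'}\qquad(h\in\mathbb R^n). \tag{3.9}$$
So $\nabla u(x)=p$, and distinct rays are disjoint. Let $E_k$ be the set of points for which $r=r'=1/k$ is admissible. For $x,x'\in E_k$ and $|h|=|x-x'|$, expand $u(x'+h)-u(x')$ by (3.9) at both points. This shows that $\nabla u$ is $3k$-Lipschitz on $E_k$.

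Every ray has an initial point $a$, because $u$ is bounded from below. Suppose that $a\in\Omega$, let $y$ solve $\min_J(a,S)$, and let $x$ lie on the ray. Then
$$|x-a|+|a-y|=u(x)-u(y)\le|x-y|.$$
So $a$ lies strictly between $y$ and $x$, contrary to maximality. Hence $a\in S_0$.

Now let $x\in\Omega$ be regular and $p=\nabla u(x)$. A solution of $\min_J(x,S)$ lies in the direction $-p$ from $x$, and $|p|=1$. For small $t>0$, follow the segment from $x+tp$ towards a solution of $\min_J(x+tp,S)$ for a length $t$. We reach a point $y$ with
$$u(x+tp)=u(y)+t,\qquad|y-x|^2=2t\langle p,y-x\rangle.$$
The Taylor expansion at $x$ gives $u(y)\ge u(x)$ for small $t$. Hence $u(x+tp)=u(x)+t$, and $x$ lies on a ray.

By the coarea formula there is a dense sequence $(c_j)$ such that each set $\Omega\cap\{u=c_j\}$ is countably $\mathcal H^{n-1}$-rectifiable and $\mathcal H^{n-1}$-almost all its points are regular. On each ray select the point where $u=c_j$, with $j$ least possible. The selected set and the endpoints of the rays are Borel, since the set of triples $(x,p,t)$ with $[x,x+tp]\subset\Omega$ and $u(x+tp)=u(x)+t$ is $\sigma$-compact. Discard an $\mathcal H^{n-1}$-null set to obtain a Borel set $Z$ of regular points. Let $q$ be $\mathcal H^{n-1}$ restricted to $Z$.

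The map $\Phi(z,t)=z+t\nabla u(z)$ is Lipschitz on $E_k\times[-k,k]$, so the discarded rays form a Lebesgue null set. For $z\in Z$ let $H=\nabla^2u(z)$. Then $Hp_z=0$. Let $\kappa_i(z)$ be the eigenvalues of $H$ on $p_z^\perp$. By (3.9), $1+t\kappa_i\ge0$ on $I_z$, and the inequality is strict because $I_z$ is open.

The map $\Phi$ is injective on $\{(z,t)\mid z\in Z,\ t\in I_z\}$. Its tangential differential is
$$(\xi,r)\mapsto(I+tH)\xi+rp_z,\qquad\xi\in p_z^\perp,$$
with Jacobian $g_z(t)$. The area formula gives (3.8). In particular, $\Phi(z,t)$ is regular for almost every $(z,t)$. Differentiating $\nabla u(\Phi(z,t))=\nabla u(z)$ at density points gives $\nabla^2u(\Phi(z,t))=H(I+tH)^{-1}$. This proves (2). □

For a ball $B$ let $m_B(z)=\sup\{g_z(t)\mid t\in I_z,\ z+tp_z\in B\}$, with $\sup\emptyset=0$.

**Theorem 3.1** *Suppose that $\min_J(x,S)$ is well-posed for every $x\in S_0$.*

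(1) *For every nonnegative $\eta\in C_c^1(\mathbb R^n)$,*
$$\int_\Omega\eta\,d|D^2u|\le(2C_*-1)\int_\Omega\eta\,d|\Delta u|+2(C_*-1)\int_\Omega|\langle\nabla\eta,\nabla u\rangle|\,dx. \tag{3.10}$$

(2) *The following are equivalent.*

- (a) *$u\in BH$.*
- (b) *$J$ agrees on $S_0$ with a function in $BH$, and $\Delta u$ is a Radon measure on $\mathbb R^n$.*
- (c) *$J$ agrees on $S_0$ with a function in $BH$, and $\int_Zm_B\,dq<\infty$ for every ball $B$.*

*Proof* (1) Let $a_z=z+\alpha_zp_z$ and $b_z=z+\beta_zp_z$. Terms containing $b_z$ are omitted when $\beta_z=\infty$. Define nonnegative Borel measures $\sigma$ and $\tau$ by
$$\int f\,d\sigma=\int_Zf(a_z)g_z(\alpha_z)\,dq,\qquad\int f\,d\tau=\int_Zf(b_z)g_z(\beta_z)\,dq.$$
The measure $\sigma$ is concentrated on $S_0$. The point $a_z\ne b_z$ solves $\min_J(b_z,S)$, so well-posedness forces $b_z\notin S_0$. Thus $\tau$ is concentrated on $\Omega$.

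Put $\eta_z(t)=\eta(z+tp_z)$. On each ray,
$$\eta(b_z)g_z(\beta_z)-\eta(a_z)g_z(\alpha_z)=\int_{I_z}(\eta_z'g_z+\eta_zg_z')\,dt. \tag{3.11}$$
If $\eta$ is supported in $\Omega$, integration with respect to $q$ and Lemma 3.2 give $\int\eta\,d\tau=-\int\eta\,d\Delta_su$. By (P2),
$$\tau=-\Delta_su=|D_s^2u|\quad\text{on }\Omega. \tag{3.12}$$
For general $\eta$ we may assume that $\int_\Omega\eta\,d|\Delta u|<\infty$. Then (3.11) and (3.12) give
$$\int\eta\,d\sigma=-\int_\Omega\langle\nabla\eta,\nabla u\rangle\,dx-\int_\Omega\eta\,d\Delta u. \tag{3.13}$$

For almost every $l>0$, the set $I_z\cap\{\eta_z>l\}$ is a finite union of bounded intervals with disjoint closures. Apply Lemma 3.1 to each of them and integrate over $l$. We obtain
$$\int_{I_z}\eta_z\rho_zg_z\le C_*\int_{I_z}\eta_z|g_z'|+(C_*-1)\Big(\int_{I_z}|\eta_z'|g_z+\eta(a_z)g_z(\alpha_z)+\eta(b_z)g_z(\beta_z)\Big).$$
Integrate with respect to $q$ and add $\int\eta\,d\tau$ to both sides. By Lemma 3.2 and (3.12),
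$$\int_\Omega\eta\,d|D^2u|\le C_*\int_\Omega\eta\,d|\Delta u|+(C_*-1)\Big(\int_\Omega|\langle\nabla\eta,\nabla u\rangle|\,dx+\int\eta\,d\sigma\Big). \tag{3.14}$$
Estimating the last integral by (3.13) yields (3.10).

(2) Since $J=u$ on $S_0$, (a) implies (b).

Assume (b), and take $\eta\ge1_B$. Then $m_B(z)\le\int_{I_z}|(\eta_zg_z)'|+\eta(b_z)g_z(\beta_z)$. Hence
$$\int_Zm_B\,dq\le\int_\Omega\eta\,d|\Delta u|+\int|\nabla\eta|\,dx<\infty,$$
which gives (c).

Assume (c). Since $g_z$ is log-concave, Lemma 3.2 and (3.12) give $|\Delta u|(B\cap\Omega)\le2\int_Zm_B\,dq$. By (3.10), $|D^2u|(B\cap\Omega)<\infty$ for every ball $B$. Let $F\in BH$ agree with $J$ on $S_0$. Lemma 2.1, applied to $u-F$ and $A=S_0$, gives (a). □

Condition (c) can be checked on the set that appears in (1.2).

**Corollary 3.1** *Suppose that $\min_J(x,S)$ is well-posed for every $x\in S_0$ and that $J$ agrees on $S_0$ with a function in $BH$. If*
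$$\mathcal N=\{(y,p)\mid y\in S_0,\ p\in\partial^P(J+\delta_S)(y),\ |p|=1\}$$
*has locally finite $\mathcal H^{n-1}$-measure in $\mathbb R^{2n}$, then $d_S^J\in BH$.*

*Proof* For small $t>0$ and all $y\in S$ we have $J(y)\ge J(a_z)+t-|y-a_z-tp_z|$. So $z\mapsto(a_z,p_z)$ is a Borel injection of $Z$ into $\mathcal N$. Fix a ball $B$ and put $T=\sup_Bu-\inf J$. Rays meeting $B$ start within distance $T$ of $B$.

Partition these rays into Borel families $Z_c$, $c\in\mathbb Q$, such that each ray of $Z_c$ reaches the level $u=c$ at a point of $B$ where $g_z\ge m_B(z)/2$. By the area formula, the set of these points has $\mathcal H^{n-1}$-measure at least $\frac12\int_{Z_c}m_B\,dq$. It is the image of $\{(a_z,p_z)\mid z\in Z_c\}$ under the map $(y,p)\mapsto y+(c-u(y))p$, which is $(2+T)$-Lipschitz there. Summing over $c$ gives (c). □

For $J\equiv0$ the hypotheses on $J$ hold automatically, and we obtain the sharp inequality.

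**Theorem 3.2** *Let $S\subset\mathbb R^n$ be nonempty and closed, and suppose that $\Delta d_S$ is a Radon measure on $\mathbb R^n$.*

(1) *Then $d_S\in BH$, and for every nonnegative $\eta\in C_c^1(\mathbb R^n)$*
$$\int\eta\,d|D^2d_S|\le C_*\int\eta\,d|\Delta d_S|+(C_*-1)\int|\langle\nabla\eta,\nabla d_S\rangle|\,dx. \tag{3.15}$$

(2) *If $\mathbb R^n\setminus S$ is bounded, then (1.3) holds. For each $n\ge3$, no smaller constant is valid for all such sets.*

*Proof* (1) Theorem 3.1 gives $u=d_S\in BH$. Since $\nabla u=0$ almost everywhere on $S$, (3.13) says that $\sigma$ is the restriction of $\Delta u$ to $S$. By (P2), it is also the restriction of $|D^2u|$ to $S$. Adding $\int\eta\,d\sigma$ to both sides of (3.14) gives (3.15).

(2) Take $\eta=1$ near $\overline\Omega$ to get (1.3).

For optimality, let $r(x)$ be the distance from $(x_1,x_2)$ to the lattice $3\mathbb Z^2$. Consider the perforated hyperplane $P=\{x\mid x_3=0,\ r(x)\ge1\}$ and its distance function
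$$v=d_P=\sqrt{((1-r)^+)^2+x_3^2}.$$
Outside $P\cup\{r=0\}$ this function is locally $C^{1,1}$. By (P1) and (P2), its Hessian gives no mass to $\{r=0\}$. Off $P$, the Hessian vanishes where $r>1$. For $0<r<1$ its nonzero eigenvalues are $1/v$ and $-(1-r)/(rv)$, so
$$|\nabla^2v|=\frac{\sqrt{r^2+(1-r)^2}}{rv},\qquad|\operatorname{tr}\nabla^2v|=\frac{|2r-1|}{rv}.$$
These densities are integrable on bounded sets, and $v\in BH$ by Lemma 2.1. As $|x_3|\to\infty$, their integrals over one disc $\{r<1\}$ at height $x_3$ are asymptotic to $\pi C_*/|x_3|$ and $\pi/|x_3|$.

Let $x'$ denote all coordinates other than $x_3$, and fix $a,b>0$. By periodicity, as $R\to\infty$, the masses of $|D^2v|$ and $|\Delta v|$ on the cylinder $\{|x'|<aR,\ |x_3|<bR\}$ are asymptotic to
$$C_*\,\omega\,a^{n-1}R^{n-1}\ln R\qquad\text{and}\qquad\omega\,a^{n-1}R^{n-1}\ln R,$$
where $\omega>0$ depends only on $n$. The set $G_R=\{x\mid v(x)+|x|<R\}$ lies in the cylinder with $a=b=1$. For every small $b$ and large $R$, it contains the cylinder with $a=1-3b$. Hence
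$$|D^2v|(G_R)\sim C_*\,\omega R^{n-1}\ln R,\qquad|\Delta v|(G_R)\sim\omega R^{n-1}\ln R. \tag{3.16}$$

Now take $S=P\cup\{|x|\ge R\}$. Then $d_S=\min\{v,(R-|x|)^+\}\in BH$. This function equals $v$ on $G_R$ and $(R-|x|)^+$ on $\{v+|x|>R\}$. By the coarea formula, there is a sequence $R\to\infty$ along which $\mathcal H^{n-1}(\{v+|x|=R\})=O(R^{n-1})$. Along it, (P2) gives $|\Delta d_S|(\mathbb R^n\setminus G_R)=O(R^{n-1})$. By (3.16) and (1.3), the ratio $|D^2d_S|(\mathbb R^n)/|\Delta d_S|(\mathbb R^n)$ tends to $C_*$. □

*Remark 3.1* For $n\le2$ there is at most one nonzero eigenvalue along each ray, so $|D^2d_S|=|\Delta d_S|$; compare [3]. For $n=3$, the extremal configuration above is the array of toric focal conic domains known from smectic liquid crystals.

*Remark 3.2* Well-posedness cannot be omitted from (3.10). Take a smooth compact surface in $\mathbb R^3$ containing an open piece of a catenoid, and let $J$ be its signed distance function, negative inside. For $S=\{|J|\ge\varepsilon\}$ and small $\varepsilon$ we have $u=J$. Let $\eta$ be supported near that piece, nonzero on it, and constant along the normals close to the surface. The left side of (3.10) is then of order $\varepsilon$, and the right side is $O(\varepsilon^2)$.

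### 3.2 The delta-convex case

A *DC error bound* for $S$ is a DC function $\phi$ on $\mathbb R^n$ with $\phi=0$ on $S$ and $\phi\ge d_S$. We use it as an exact penalty and average over the penalty parameter. Well-posedness is not assumed in this subsection.

**Lemma 3.3** *Let $F_0$ and $F_1$ be DC functions on $\mathbb R^n$, bounded from below, and let $F_0$ be Lipschitz with constant $L<1$. For almost every $K>0$, the function*
$$u_K(x)=\min_y\{|x-y|+F_0(y)+KF_1(y)\}$$
*belongs to $BH$, and it is DC if $n=2$.*

*Proof* It suffices to work on a fixed ball $B$ with $K$ in a fixed interval $(0,K_0)$, because locally DC functions on $\mathbb R^n$ are DC [10]. Choose a convex $\gamma$ such that $\gamma\pm(F_0+KF_1)$ are convex for all these $K$.

Mollify $F_0$, $F_1$ and $\gamma$ at scale $1/j$. This preserves the hypotheses. There is a ball $B'\supset B$, independent of $j$ and $K$, that contains all minimizers for $x\in B$. The functions $u_K$ built from the mollified data therefore converge to the original ones uniformly on $B$. We now use the mollified data and suppress $j$. All constants are independent of $j$.

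*Step 1: choice of $K$.* Where $\nabla F_1(y)\ne0$, there is exactly one $k(y)>0$ for which $p=\nabla F_0+k\nabla F_1$ is a unit vector. We have $\langle p,\nabla F_1\rangle\ge(1-L)/k$. So $k$ is smooth, and
$$\nabla k=-\frac{Hp}{\langle p,\nabla F_1\rangle},\qquad H=\nabla^2F_0+k\nabla^2F_1.$$
For a regular value $K$ of $k$, the set $N_K=\{(y,p(y))\mid y\in B',\ k(y)=K\}$ is a smooth manifold. With $\nu=Hp/|Hp|$, its area element $\mathcal A$ relative to $\{k=K\}$ satisfies
$$\mathcal A^2=\det(I+H^2)\,\langle(I+H^2)^{-1}\nu,\nu\rangle\le\frac{\det(I+H^2)}{|Hp|^2}.$$

Let $G=\nabla^2\gamma$. Where $k<K_0$ we have $-G\le H\le G$. Hence $|\langle(I+iH)\xi,\xi\rangle|\le\langle(I+G)\xi,\xi\rangle$ for $\xi\in\mathbb C^n$, and the eigenvalues of $(I+G)^{-1}(I+iH)$ have modulus at most one. Thus $\det(I+H^2)^{1/2}\le\det(I+G)$. (Bounds of this type for mollified DC functions go back to [16].) The coarea formula now gives
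$$\int_0^{K_0}\mathcal H^{n-1}(N_K)\,dK\le\frac{K_0}{1-L}\int_{B'}\det(I+G)\,dy.$$
The last integral is the volume of the image of $B'$ under the injective map $y\mapsto y+\nabla\gamma(y)$, so it is bounded in $j$. By Sard's theorem and Fatou's lemma, almost every $K$ is a regular value for all $j$ and has $\mathcal H^{n-1}(N_K)$ bounded along a subsequence. Fix such a $K$ and such a subsequence.

*Step 2: the Hessian bound.* Put $F=F_0+KF_1$, $v=u_K$ and $T=\operatorname{diam}B'$. On $B$ we have $v(x)=\min_{|h|\le T}\{F(x-h)+|h|\}$. So $v$ is semiconcave there, and $D^2v\le\nabla^2v\,dx$. Since $v\le F$, at regular points where $v=F$ we have $\nabla^2v\le G$.

Let $E$ be the set of regular points of $B$ where $v<F$. For $x\in E$, a minimizer $y$ differs from $x$ and satisfies
$$\nabla F(y)=\frac{x-y}{|x-y|}=\nabla v(x).$$
Define $\Phi(y,p,t)=y+tp$ and $\Pi(y,p,t)=p$ on $N_K\times(0,T)$. Let $W$ be the set where $\Phi\in E$ and $\nabla v\circ\Phi=\Pi$. Then $\Phi(W)=E$. At density points of $W$,
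$$\nabla^2v(\Phi)\,D\Phi=D\Pi.$$
Both $D\Phi$ and $D\Pi$ are bounded in orthonormal frames. Multiplying by the adjugate of $D\Phi$ gives
$$|\nabla^2v(\Phi)|\,|\det D\Phi|\le C\quad\text{almost everywhere on }W. \tag{3.17}$$
By the area formula, $\int_E|\nabla^2v|\,dx\le CT\,\mathcal H^{n-1}(N_K)$.

Thus $D^2v\le fI\,dx$ on $B$, where $f\ge0$ is bounded in $L^1(B)$. The nonnegative measure $fI\,dx-D^2v$ has trace $nf\,dx-\Delta v$. Testing with a cutoff function and using $|\nabla v|\le1$, we see that its mass is bounded on compact subsets of $B$. Letting $j\to\infty$ proves the first assertion.

*Step 3: the plane.* Let $n=2$, let $p^\perp$ be $p$ rotated by a right angle, and put
$$\psi(x)=\int_{N_K}|\langle x-y,p^\perp\rangle|\,d\mathcal H^1(y,p).$$
This function is convex, with Lipschitz constant at most $\mathcal H^1(N_K)$. Its Hessian is the image of the measure $2\,p^\perp\otimes p^\perp\,d\mathcal H^1dt$ on $N_K\times\mathbb R$ under $(y,p,t)\mapsto y+tp$.

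Almost everywhere on $W$ we have $\nabla^2v(\Phi)p=0$, so $\nabla^2v(\Phi)$ is a multiple of $p^\perp\otimes p^\perp$. By (3.17) and the area formula, $1_E\nabla^2v\,dx\le C\,D^2\psi$. Hence $\gamma+C\psi-v$ is convex on $B$. The convex functions $\gamma+C\psi$ are uniformly bounded and uniformly Lipschitz on $B$. By the Arzelà–Ascoli theorem, the limit of the functions $v$ is DC on $B$. □

**Theorem 3.3** *Suppose that $S$ has a DC error bound. Let $J$ be a DC function on $\mathbb R^n$, bounded from below and Lipschitz with constant $L$.*

(1) *If $L<1$, then $d_S^J\in BH$, and $d_S^J$ is DC when $n=2$.*

(2) *For arbitrary $L$, the same conclusions hold for $d_S^{\lambda J}$ for almost every $\lambda>0$.*

*Proof* Let $\phi$ be the error bound. If $f$ is $\Lambda$-Lipschitz and $K\ge1+\Lambda$, replacing $y$ by a nearest point of $S$ shows that
$$\inf_y\{|x-y|+f(y)+K\phi(y)\}=d_S^f(x).$$
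For (1), apply Lemma 3.3 with $F_0=J$ and $F_1=\phi$. Then $u_K=d_S^J$ for all $K\ge2$. For (2), apply it with $F_0=0$ and $F_1=J+(L+m)\phi$, for each $m\in\mathbb N$. Then $u_\lambda=d_S^{\lambda J}$ for all $\lambda\ge1/m$. □

A compact set is *WDC* if it is the zero set of a DC function $f\ge0$ whose Clarke subgradients are bounded away from zero at all nearby points outside the set [9, 16].

**Corollary 3.2** *If $S\subset\mathbb R^n$ is a compact WDC set or the graph of a DC function on $\mathbb R^{n-1}$, then $d_S\in BH$ and (3.15) holds.*

*Proof* In the first case, Ekeland's principle gives $f\ge\varepsilon d_S$ near $S$ for some $\varepsilon>0$. Since $d_S^2$ is DC, a large multiple of $f+d_S^2$ is a DC error bound. For the graph of $h$, take $\phi(x)=|x_n-h(x_1,\dots,x_{n-1})|$. Now apply Theorems 3.3 and 3.2. □

For these sets and $n=2$, Theorem 3.3 also recovers the delta-convexity of $d_S$ proved in [17, 18].

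*Remark 3.3* In [21] the first-order formulas at $x$ need only the center Lipschitz condition $|J(y)-J(x)|\le L|y-x|$ for $y\in S$, with $L<1$. The following example shows that this does not give bounded variation near $x$, even for DC data. It also shows that "almost every" is needed in Theorem 3.3(2), and that part (1) fails for every $L>1$. We do not decide the case $L=1$.

*Example 3.1* Let $S=\mathbb R^2$ and $J_0(x)=\min\{x_2^+,x_1^2,\frac14\}$. This function is DC and 1-Lipschitz. For $k\ge1$ put $r_k=4^{-k}$ and $\ell=r_k^2$. Choose an integer $N=N_k$ with $\ell\ln(\ell N)\ge12$, and set $w=\ell/N^3$ and $\delta=\delta_k=Nw/3$. Consider the points
$$y_{k,i}=\big(r_k+iw,\ (1+(i\bmod N))Nw\big),\qquad0\le i\le N^3.$$
The closed discs of radius $\delta_k$ about these points are pairwise disjoint, and $J_0(y)=y_2$ on them. With $b(\xi)=((1-|\xi|)^+)^2$, define
$$J(y)=J_0(y)-\sum_{k,i}\delta_k^2\,b\Big(\frac{y-y_{k,i}}{\delta_k}\Big).$$

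Since $|\xi|^2-b(\xi)$ is convex and the discs are disjoint, $J-J_0+|\cdot|^2$ is convex. So $J$ is DC. Its Lipschitz constant is at most $1+2\max_k\delta_k$, which can be made arbitrarily close to 1. Moreover $0\le J(y)\le|y|/2$. Hence $0\in S_0$, the problem $\min_J(0,S)$ is well-posed, and the center Lipschitz condition holds at 0 with $L=\frac12$.

Fix $k$ and a point $x=(x_1,h)$ with $r_k\le x_1\le r_k+\ell$ and $1/N\le h\le\ell$. Then $J_0(x)=h$. Put
$$Q(y)=|x-y|+J(y)-h+\delta^2,$$
so that $u(x)-h+\delta^2=\min Q$. Outside all discs, $Q\ge\delta^2$, because $J_0$ is 1-Lipschitz. The same bound holds on the discs with index $k'\ne k$, because there $|x_1-y_1|\ge\frac12\max\{r_k,r_{k'}\}\ge h+\delta_{k'}^2$. On the disc about $y_{k,i}$ we have $0\le y_2\le h$, and so
$$Q(y)\ge\sqrt{(x_1-y_1)^2+h^2}-h+\delta|y-y_{k,i}|.$$

It follows that $\min Q=0$ when $x_1=r_k+iw$. When $x_1$ is midway between two consecutive such values, either $|x_1-y_1|\ge w/4$ or $|y-y_{k,i}|\ge w/4$ on each of these discs. Then
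$$\min Q\ge\min\Big\{\delta^2,\ \frac{\delta w}4,\ \frac{w^2}{48h}\Big\}=\frac{w^2}{48h}.$$
So the variation of $\partial_1u(\cdot,h)$ is at least $w/(12h)$ on each of the $N^3$ cells, and at least $\ell/(12h)$ in total. Its integral over $1/N\le h\le\ell$ is at least $\frac{\ell}{12}\ln(\ell N)\ge1$. These rectangles are disjoint and tend to the origin as $k\to\infty$. Therefore $\nabla d_S^J$ has infinite variation in every neighbourhood of 0.
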